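# Owner-Call Chains and Trading Cycles: The Group Strategy-Proof, Efficient Rotation Mechanisms That Respect Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the reassignment of workers among divisions. Each division has one worker and strict preferences that rank this worker last. There may also be spare workers, in which case efficiency implies complete exchange.

We characterize all deterministic mechanisms that are group strategy-proof, are efficient, and respect improvement, for any number of divisions and spare workers. Every such mechanism first runs a sequence of *owner-call chains*, in which the division whose worker was just taken picks next. It may then switch, irreversibly, to trading cycles in which each remaining division controls its own worker. Conversely, every such mechanism has the three properties. If some division always receives its first choice, individual strategy-proofness, efficiency and respecting improvement already force the chain that it starts.

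The characterization limits what rotation can achieve. Under the three properties, every outcome lies in the weak core of the initial endowment. When divisions agree on worker quality, no division falls more than one place in the quality ranking.

**Keywords:** One-sided matching, Complete exchange, Respecting improvement, Group strategy-proofness, Top trading cycles, Job rotation

**JEL Classification:** C78, D47, D82

## 1 Introduction

A division that must give up its worker has little reason to train that worker, and a rotation mechanism can even penalize it for doing so. *Respecting improvement* (RI) excludes such penalties: a division is never harmed when its worker rises in the other divisions' rankings.

Kitahara and Uno (2025) study RI under *complete exchange* (CE), the requirement that no division keep its worker. Their Chain Serial Dictatorship (C-SD) uses the owner-call rule of the Active Player Draft in Japanese professional baseball. It is strategy-proof and satisfies RI, but it is efficient only relative to a fixed partition of the market. Their work leads to the following question.

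- *When no division wants to keep its worker, which truthful mechanisms are efficient across the whole market and respect improvement?*

Consider three divisions, their workers $1,2,3$, and a spare worker $s$. Omitting each division's own worker, the preferences are
$$3\succ_1 2\succ_1 s,\qquad 3\succ_2 s\succ_2 1,\qquad s\succ_3 1\succ_3 2.$$
Serial dictatorship in the order $1,2,3$ yields $(3,s,1)$. Had division 1 ranked worker 3 below worker 2, it would have yielded $(2,3,s)$. Division 3 is therefore harmed by its worker's improvement. There are two natural repairs.

**Owner-call.** Division 1 takes worker 3, and division 3 is called next. It takes $s$, and division 2 takes worker 1. The outcome is $(3,1,s)$.

**Trading.** Each division controls its own worker, and division 2 also controls $s$. Divisions 2 and 3 trade, and division 1 takes worker 2. The outcome is $(2,3,s)$.

We show that, under group strategy-proofness, these are the only repairs, and that they can be combined in only one order.

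**Our Contribution.** First, a mechanism is group strategy-proof, efficient and RI if and only if it is a *chain-then-trade* mechanism (Theorem 4.1). We assume no sequential structure, priority order or property right. These all follow from the axioms.

Second, the owner-call rule is forced even without group incentives. If a strategy-proof, efficient, RI mechanism always gives one division its first choice, then it carries out the entire chain starting from that division (Theorem 4.2).

Third, we identify the outcomes available under the axioms of Theorem 4.1. At each profile they are exactly the outcomes of C-SD run without a partition. Hence these mechanisms can do very little to equalize staff quality (Section 5).

**Limitations and Scope.** Mechanisms are deterministic, preferences are strict, and each division has one worker. With spare workers, some workers remain unassigned. Without them, one division may be left with its own worker. Theorem 4.1 is false under individual strategy-proofness alone (Appendix B), and we do not classify that larger family.

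**Related Literature.** RI originates in Balinski and Sönmez (1999). In the housing market of Shapley and Scarf (1974), Biró et al. (2024) show that top trading cycles (TTC) satisfies it. Ehlers (2025) derives RI from individual rationality, strategy-proofness and non-bossiness.

The closest characterization is that of Klaus, Klijn and Sethuraman (2025): on the full strict domain, TTC is the only pair-efficient, strategy-proof, RI mechanism. Ma (1994) and Ekici and Yenmez (2026) characterize TTC through endowment rights. In all three results an agent may prefer to keep its endowment. Here it never does, so individual rationality is vacuous and other mechanisms appear.

Our mechanisms belong to the hierarchical exchange family of Pápai (2000). We describe inheritance through persistent control rights, following Pycia and Ünver (2017). The characterizations in those papers concern unrestricted preferences and do not involve RI, and our proof does not invoke them. The trading phase includes the mechanism of Abdulkadiroğlu and Sönmez (1999) for existing tenants and vacant houses. We take the owner-call chain from Kitahara and Uno (2025). What is new is that chains and trading cycles exhaust the possibilities.

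## 2 Assignment Problems

**Definition 2.1 (Assignment Problem).** There is a set $N$ of $n$ divisions and a finite set $X\supseteq N$ of workers. Division $i$ initially has worker $i$. The $r=|X|-n$ other workers are **spare**. Each division $i$ has a strict preference $\succ_i$ over $X$, its **list**, in which worker $i$ is last. All such lists are admissible.

An **assignment** is an injection $\mu:N\to X$. A **mechanism** $f$ selects an assignment at every profile $\succ$. We write $\succeq_i$ for weak preference.

### 2.1 Efficiency and Incentive Properties

A mechanism is **efficient** if its assignments are Pareto efficient. It satisfies **CE** if $f_i(\succ)\ne i$ for all $i$ and $\succ$.

When $r\ge1$, efficiency implies CE, since a division prefers any unassigned worker to its own. When $r=0$, efficiency lets at most one division keep its worker. A Pareto improvement on a CE assignment is again a CE assignment. So for CE mechanisms, efficiency coincides with the CE-efficiency of Kitahara and Uno.

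**Definition 2.2 (Respecting Improvement).** A profile $\succ'$ **raises** worker $i$ relative to $\succ$ if $\succ_i'=\succ_i$ and every other list is obtained by moving worker $i$ weakly up, keeping the order of the remaining workers. The reverse change **lowers** $i$. A mechanism satisfies **RI** if $f_i(\succ')\succeq_i f_i(\succ)$ whenever $\succ'$ raises $i$.

**Definition 2.3 (Strategy-proofness).** A mechanism is **strategy-proof (SP)** if no division can gain by misreporting. It is **group strategy-proof (GSP)** if no coalition can misreport so that all its members are weakly better off and one is strictly better off.

GSP implies **non-bossiness**: a division that changes its list without changing its own assignment changes nobody's assignment. Otherwise, that division and an affected one could manipulate at one of the two profiles.

## 3 Chain-then-Trade Mechanisms

A **state** $\sigma$ is a partial assignment, with remaining divisions $N_\sigma$ and remaining workers $X_\sigma\supseteq N_\sigma$. Workers in $X_\sigma\setminus N_\sigma$ are **free**. They are spare workers or workers of divisions that have left. Two kinds of step lead from one state to another.

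**Definition 3.1 (Owner-Call Chain).** In the **chain from** $d\in N_\sigma$, division $d$ takes its best remaining worker. Whenever the worker just taken belongs to a division that is still unassigned, that division takes its best remaining worker next. Otherwise the chain ends.

**Definition 3.2 (Trading Cycle).** A **holder map** is a function $h_\sigma:X_\sigma\to N_\sigma$ with $h_\sigma(i)=i$ for $i\in N_\sigma$. Let each remaining division point to the holder of its best remaining worker. A cycle of this graph, possibly a loop, is a **trading cycle**. Carrying it out gives each member its best remaining worker.

**Definition 3.3 (Chain-then-Trade Mechanism).** Start from the empty state. Every state with $N_\sigma\neq\emptyset$ that can be reached at some profile has one of two labels, fixed in advance.

- At a **call state**, a specified division $d(\sigma)\in N_\sigma$ starts a chain.
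- At a **trade state**, a trading cycle for a specified holder map $h_\sigma$ is carried out.

The labels must satisfy **persistence**. If a nonterminal state $\sigma'$ can follow a trade state $\sigma$ in one step, then $\sigma'$ is a trade state, and
$$h_{\sigma'}(x)=h_\sigma(x)\quad\text{whenever }h_\sigma(x)\in N_{\sigma'}.$$

The order in which trading cycles are carried out is irrelevant. Two cycles at the same state are disjoint. By persistence each survives the removal of the other, and both orders lead to the same state. Induction on $|N_\sigma|$ therefore gives a unique outcome.

When $r=0$, there are no free workers and the trading phase is TTC. If all states are call states and $d(\sigma)$ is the first remaining division in a priority order, we call the mechanism **unrestricted C-SD**.

## 4 Characterization of Chain-then-Trade Mechanisms

Call a division a **leader** if it receives its first choice at every profile.

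**Theorem 4.1.** *For every $n\ge1$ and $r\ge0$, a mechanism is group strategy-proof, efficient and RI if and only if it is a chain-then-trade mechanism.*

**Theorem 4.2.** *Suppose a strategy-proof, efficient, RI mechanism has a leader $d$. Then at every profile, each member of the chain from $d$ receives the worker it takes in that chain.*

Theorem 4.2 is proved in Appendix A, independently of Theorem 4.1. In Sections 4.1–4.3, $f$ is GSP, efficient and RI. We show that if $f$ breaks a cycle of first choices at even one profile, then it has a leader, and that otherwise it carries out trading cycles. Section 4.4 applies this dichotomy recursively and verifies the converse.

### 4.1 Menus

The **menu** $M_i$ is the set of workers other than $i$ that division $i$ can obtain by some report, given the other lists. We write $i\to x$ if $x$ is the first choice, or **top**, of $i$. We write $i:(x,y)$ for a list beginning with $x,y$. To **swap** a list is to exchange its first two entries.

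We use five elementary facts.

- **(S)** Division $i$ receives the best worker in $M_i$, or its own worker if $M_i$ is empty.
- **(R)** Raising worker $i$ weakly enlarges $M_i$, and lowering it weakly shrinks $M_i$.
- **(N)** A change of $i$'s list that preserves its choice from $M_i$ preserves the whole assignment.
- **(E1)** If a division prefers $x$ to its assignment, then $x$ is assigned to a division $k\ne x$, so $x\in M_k$.
- **(E2)** If the members of $T\subseteq N$ have distinct tops and do not all receive them, then one of these tops goes to a division outside $T$.

Fact (S) is SP, and (N) is non-bossiness. For (R), let $i$ rank a given element of its menu first and apply RI. For (E1), an unassigned $x$ could be handed over, and a division keeping its own worker gains from any exchange. If (E2) failed, we could give all members of $T$ their tops without affecting anyone else. In particular, when all tops are distinct, everyone receives its top.

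Three cases of (N) recur:

- A division receiving its top may reorder the rest of its list.
- A division missing its top may swap its list.
- Moving $x$ to the top of a list either gives that division $x$ or changes nothing.

**Lemma 4.1 (Backward Closure).** *If $a\ne k$, $a\to x$ and $x\in M_k$, then $a\in M_k$.*

*Proof.* Suppose not. Let $k$ report $k:(a,x)$, and let $\mu$ be the outcome. Then $\mu_k=x$, so $x\notin M_a$. By (E1), worker $a$ goes to some $t\notin\{a,k\}$. Put $y=\mu_a$.

By (N), we may let every division other than $a$ and $k$ rank its assigned worker first, with the rest of its list chosen freely. The only exception is a division that keeps its own worker. There is at most one, and its whole list may be chosen freely. These changes preserve $\mu$, so still $x\notin M_a$.

Consider three cases.

1. Some division $u$ keeps its worker. Take $t:(a,u)$ and $u\to y$.
2. Nobody keeps its worker and $y\ne t$. Take $t:(a,y)$.
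3. Nobody keeps its worker, $y=t$, and worker $k$ is unassigned. Take $t:(a,k)$.

In each case, swapping $t$'s list lowers $a$ and makes all tops distinct. Then $a$ receives $x$, contradicting (R).

In the remaining case, nobody keeps its worker, $y=t$, and worker $k$ goes to some $q\notin\{a,k,t\}$. Take $q:(k,t)$ and $t:(a,k)$, and then swap $t$'s list. At the resulting profile, $a\in M_t$, and $x\notin M_a$ by (R).

Swapping $q$'s list as well would make all tops distinct. Hence $t\in M_q$. Since that swap would lower $k$, we also have $a\in M_k$. So $k$ receives $a$. It follows that $t$ receives $k$, and then that $q$ receives $t$. By (E2) for $N\setminus\{q\}$, division $a$ receives $x$, a contradiction. ∎

By iteration, if $i_1\to\cdots\to i_m\to x$, no $i_j$ equals $k$, and $x\in M_k$, then every $i_j\in M_k$. In particular:

- **(B)** If following tops from $k$ leads to a worker in $M_k$, then $k$ receives its top.

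**Lemma 4.2 (Insertion).** *Let $z,w,d$ be distinct divisions with $z\to x$, $w\to x$ and $d:(x,w)$. Suppose $z$ receives $x$. If $d$ swaps its list and $z$ moves $w$ to the top, then $z$ receives $w$.*

*Proof.* The swap changes nothing by (N), so still $x\in M_z$. Lemma 4.1 gives $w\in M_z$. ∎

### 4.2 Failing Routes

We consider two kinds of **route**, each consisting of distinct divisions.

- A **top cycle** is $i_1\to\cdots\to i_m\to i_1$ with $m\ge2$. It **fails** if some member misses its top.
- For a fixed spare worker $s$, an **$s$-path** is $i_1\to\cdots\to i_m\to s$ with $m\ge1$. It **fails** if $i_m$ does not receive $s$.

If a top cycle fails, an outsider receives one of its workers, by (E2). If an $s$-path fails, an outsider receives $s$, by (E1) and (B).

Fix one kind of route. A set of divisions is **vulnerable** if it is the set of members of a route that fails at some profile. The set $N$ is not vulnerable.

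**Lemma 4.3.** *Every inclusion-maximal vulnerable set has $n-1$ members.*

*Proof.* Suppose $C$ is maximal and has at least two outsiders. Take a failing route on $C$. An outsider $k$ receives a worker $x$, where $x\in C$ for a cycle and $x=s$ for a path. Let $z$ be the member with $z\to x$, and let $w$ be another outsider. Move $x$ to the top for $k$, and then for $w$. By (N), $z$ still misses $x$.

Let $z$ report $z:(x,w)$. The outcome is the same as after swapping this list. After the swap, $C\cup\{w\}$ forms a route, which cannot fail. So $w$ receives $x$. We use this comparison repeatedly.

*Paths.* Let $i_1$ be the first member. Since $w$ receives $s$, it may report $w:(s,i_1)$, and still $s\notin M_z$. Now let $z$ report $z:(s,k)$. By the same comparison, $k$ receives $s$. Swapping $w$'s list therefore changes nothing. But then $w\to i_1\to\cdots\to z\to s$ fails, contradicting maximality.

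*Cycles.* Let $v$ be the member with $v\to z$. Lemma 4.1 gives $z\in M_w$. Let $w$ rank $z$ first, so that $v$ misses its top, and let $v$ report $v:(z,w)$. Comparison with the cycle on $C\cup\{w\}$ shows that $w$ receives $z$ and $z$ receives $x$. So $z$ may report $z:(x,k)$ without effect. Call this profile $Q$. It has
$$k\to x,\qquad w\to z,\qquad z:(x,k),\qquad v:(z,w),$$
and division $z$ receives $x$.

At $Q$ we have $x\notin M_k$. Since tops lead from $x$ to $z$, backward closure gives $z\notin M_k$. So $k$ may move $z$ to the top without effect, and $v$ still misses $z$. Let $v$ report $v:(z,k)$. Comparison with the cycle on $C\cup\{k\}$ shows that $k$ receives $z$. Backward closure now gives $x\in M_k$.

Restore $k$'s list from $Q$. Then $k$ receives $x$, and $z$ misses its top. Swapping $z$'s list would create a cycle on $C\cup\{k\}$, so $v$ receives $z$. Hence restoring $v$'s list from $Q$ changes nothing. We are back at $Q$, but now $k$ receives $x$, a contradiction. ∎

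A **layout omitting $d$** is an arrangement of $N\setminus\{d\}$ as a route: a cyclic order, or a linear order followed by $s$. A profile **fits** the layout if every member ranks its successor first.

**Lemma 4.4.** *If some set is vulnerable, there is a division $d$ such that:*

*(a) no route containing $d$ ever fails;*

*(b) $N\setminus\{d\}\subseteq M_d$ at every profile that fits a layout omitting $d$.*

*Proof.* Say that $d$ **beats** a layout omitting it if the layout fails at some fitting profile.

**Step 1: If $d$ beats a layout, then at every fitting profile $M_d$ contains $N\setminus\{d\}$, and also $s$ in the path case.**

At a failing profile, $d$ receives a worker $x$ of the cycle, or $x=s$. Let $z$ precede $x$ in the layout. Move $x$ to the top for $d$, and let $z$ report $z:(x,d)$. Since $x\notin M_z$, the outcome is the same as after swapping $z$'s list, when all tops are distinct. Thus everyone but $z$ receives its top and may reorder the rest of its list.

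Consequently $z$ misses $x$ at every fitting profile with $d\to x$. By (E1) and (B), no other member receives $x$, so $d$ does. Backward closure completes the step.

**Step 2: If $d$ beats one layout, it beats all layouts omitting it.**

There is only one such layout for a cycle with two members or a path with one. Otherwise, suppose $d$ beats a layout $L$ containing $a\to b\to x$, where $x=s$ in the path case. Form $L'$ by moving $b$ to just before $a$. In the path case we also allow moving $b$ to the front. These operations generate all layouts, so it suffices to show that $d$ beats $L'$.

Suppose not. Let $c$ follow $b$ in $L'$. Take a profile fitting $L'$ with
$$a:(x,b),\qquad b:(c,x),\qquad d:(x,b).$$
If $b$ has a predecessor $p$ in $L'$, also take $p:(b,a)$. Since $L'$ does not fail, $a$ receives $x$. Swap $p$'s list if $p$ exists. This raises $a$, which therefore still receives $x$.

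We claim that now $x\notin M_b$. Swapping the lists of both $a$ and $b$ would give a profile fitting $L$. There $d$ receives $x$ by Step 1, so $x\notin M_b$. Undoing $a$'s swap lowers $b$, and the claim follows from (R).

So we may swap $b$'s list, and $a$ still receives $x$. Apply Lemma 4.2 with $z=a$ and $w=b$. The result is a profile fitting $L$ at which $d\to b$ but $a$ receives $b$. This contradicts Step 1.

**Step 3: At most one division beats a layout.**

Suppose $d\ne e$ both do. Choose a layout omitting $d$, with $e$ last in the path case. Let $x$ follow $e$. Take a fitting profile with $d\to x$, and with $p:(e,d)$ if $e$ has a predecessor $p$. By Steps 1 and 2, $d$ receives $x$.

Swap $p$'s list if $p$ exists. By (R), $d$ still receives $x$. The profile now fits a layout omitting $e$, and $e\to x$. Steps 1 and 2 imply that $e$ also receives $x$, a contradiction.

By Lemma 4.3 and Step 3, there is exactly one maximal vulnerable set, $N\setminus\{d\}$. This gives (a), and Steps 1 and 2 give (b). ∎

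### 4.3 Leaders and Holders

Apply Lemma 4.4 to $s$-paths. For each spare worker $s$, there is a division $h(s)$ such that no $s$-path containing $h(s)$ fails. (If no set is vulnerable, this is immediate.) In particular, $s\in M_{h(s)}$ at every profile, and only one division can have this property. Setting $h(i)=i$ for $i\in N$ gives a holder map.

**Proposition 4.1.** *If some top cycle fails at some profile, then $f$ has a leader.*

*Proof.* Necessarily $n\ge3$. Let $d$ be given by Lemma 4.4 for top cycles. Suppose $d$ misses its top $x\in N$ at some profile. By (E1), some $k\ne x$ receives it. Let $k$ rank $x$ first, and raise $k$ to the top of $x$'s list. Division $k$ still receives $x$.

Thus there is a profile with the following features: a top cycle $C$ avoids $d$, it contains $d$'s top $x$, and the member $z$ preceding $x$ receives $x$. Choose such a configuration with $C$ as large as possible. By Lemma 4.4(b), there is a division $w\notin C\cup\{d\}$.

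Make three changes in order: let $z$ report $z:(x,d)$, let $d$ report $d:(x,w)$, and move $x$ to the top for $w$. After each change, $d$ still misses $x$.

If $z$ now missed $x$, swapping its list would change nothing. But the swap creates a top cycle containing $d$, so $d$ would receive $x$ by Lemma 4.4(a). Hence $z$ receives $x$. Lemma 4.2 then gives a configuration of the same form on $C\cup\{w\}$, a contradiction.

So $N\setminus\{d\}\subseteq M_d$ always. Finally, suppose $h(s)\ne d$ for a spare worker $s$. Choose a third division $a$, and let $a\to s$, $d\to a$ and $h(s)\to a$. Lemma 4.1 gives $a\in M_{h(s)}$, so both $d$ and $h(s)$ receive $a$. This is impossible. Hence $d$ can always obtain every spare worker as well. ∎

**Proposition 4.2.** *If no top cycle ever fails, then every member of every trading cycle for $h$ receives its top.*

*Proof.* The case $|X|=1$ is trivial. Otherwise, a trading cycle in which no top is spare is a top cycle.

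Any other trading cycle splits into segments
$$h(s_j)\to\cdots\to s_{j+1},\qquad j=1,\dots,\ell,$$
where $s_1,\dots,s_\ell$ are distinct spare workers and indices are taken modulo $\ell$. Every member of segment $j$ has $s_j$ in its menu, because ranking $s_j$ first would complete an $s_j$-path containing $h(s_j)$. If $\ell=1$, apply (B).

If $\ell\ge2$, let every member of segment $j$ rank $s_j$ second. Each then receives its top or $s_j$. If one receives $s_j$, the last member of segment $j-1$ misses its top and receives $s_{j-1}$. Continuing around the cycle, the last member of every segment $j$ receives $s_j$ while preferring $s_{j+1}$. This contradicts efficiency. So all members receive their tops, and by (N) their original lists may be restored. ∎

### 4.4 Proof of Theorem 4.1

**Necessity.** We label reachable states by induction on the number of assigned divisions, maintaining the following statement:

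$(*)$ If the procedure can reach $\sigma$ at $\succ$, then $f(\succ)$ contains $\sigma$.

It holds for the empty state. Suppose it holds for a nonterminal state $\sigma$. The steps leading to $\sigma$ do not depend on the remaining divisions' lists. They also remain valid if an assigned division reports any list with its assigned worker first. Such a list is admissible, because a division takes its own worker only when no other worker remains.

Define a mechanism $f^\sigma$ on $(N_\sigma,X_\sigma)$ as follows. Give the assigned divisions fixed lists with their assigned workers first. Extend each remaining list by inserting the assigned workers, in a fixed order, just above the division's own worker. Then apply $f$. By $(*)$, $f^\sigma$ is well defined, and it inherits GSP, efficiency and RI.

At any profile reaching $\sigma$, the remaining divisions' menus lie in $X_\sigma$. Changing the lists one at a time to the form just described, (N) shows that $f$ agrees there with $f^\sigma$ on $N_\sigma$.

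If a top cycle fails under $f^\sigma$, make $\sigma$ a call state, using the leader from Proposition 4.1. Otherwise make it a trade state, using the holder map of $f^\sigma$. Theorem 4.2 or Proposition 4.2 shows that $f$ carries out the next step, which maintains $(*)$.

For persistence, let a nonterminal $\sigma'$ follow a trade state $\sigma$. Extend any profile at $\sigma'$ to one at $\sigma$, by letting the departing divisions rank their assigned workers first and inserting those workers just above each remaining division's own. Then $f^{\sigma'}$ is the restriction of $f^\sigma$, and all top cycles and free first choices are preserved. So no top cycle fails under $f^{\sigma'}$. Moreover, a remaining division that could always obtain a free worker under $f^\sigma$ still can, so it is still that worker's holder.

**Sufficiency.** Let $f$ be a chain-then-trade mechanism. Order the divisions by when they are assigned, arbitrarily within a trading cycle. Each receives its best worker among those not taken earlier, so the outcome is efficient.

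Fix a division $i$ and the other lists. Run the procedure for as long as possible without consulting $i$. It stops either when $i$ must pick or at a trade state with no trading cycle avoiding $i$. Let $Y$ be the set of remaining workers. In the second case, all pointers lead to $i$, so any choice by $i$ closes a cycle. In both cases $i$ receives its best worker in $Y$, and the continuation depends on its list only through that worker. Thus $f$ is SP and non-bossy.

Suppose $\succ'$ raises $i$ relative to $\succ$. Perform this partial run at $\succ'$, leaving $Y'$. Every choice of a worker other than $i$ is also the best available choice under $\succ$. A trading cycle avoiding division $i$ cannot take worker $i$, and a chain that takes worker $i$ stops the partial run at once. So the run can be repeated at $\succ$, except possibly for a final pick of worker $i$. Hence $f_i(\succ)\in Y'\cup\{i\}$. Since $i$ ranks its own worker last, RI follows.

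For GSP we use the argument of Pápai (2000). Suppose a coalition changes the outcome from $\mu$ to $\nu$ and harms none of its members. For each member $i$, let $\succ_i''$ be its true list with $\nu_i$ moved to the top, or its true list if $\nu_i=i$. By (S) and (N), switching the members one at a time from their true lists to these lists preserves $\mu$. Switching from their misreports to these lists preserves $\nu$. So $\mu=\nu$. ∎

## 5 The Trade-off between Incentives and Redistribution

**Corollary 5.1.** *At any profile, an assignment is selected by some GSP, efficient, RI mechanism if and only if it is the outcome of unrestricted C-SD for some priority order.*

*Proof.* A trading cycle without free workers is a chain from any of its members. Any other trading cycle splits into segments ending at free workers, and these are chains that can be run one after another. So the outcome of a chain-then-trade mechanism results from a sequence of chains. Use the order of picks as the priority order. Conversely, unrestricted C-SD is a chain-then-trade mechanism. ∎

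**Corollary 5.2.** *Let $f$ be GSP, efficient and RI.*

*(a) Every outcome is in the weak core: no coalition can make all its members strictly better off by exchanging their initial workers.*

*(b) Suppose all divisions rank workers in the order $x_1,x_2,\dots$, except that each puts its own worker last. Then a division whose initial worker is $x_j$ receives some $x_\ell$ with $\ell\le j+1$.*

*Proof.* Represent the outcome as in Corollary 5.1. If $k$ prefers the worker of division $a$ to its assignment, that worker was taken before $k$'s turn. By the owner-call rule, $a$ picks before $k$.

For (a), apply this observation to the coalition member that picks first.

For (b), suppose division $a=x_j$ receives $x_\ell$ with $\ell>j+1$. Then some $k$ takes $x_{j+1}$ before $a$'s turn. But $k$ prefers worker $a$, so $a$ picks before $k$, a contradiction. ∎

When $r=0$, every CE assignment is efficient at the profile in (b), since the sum of quality ranks is constant. Efficiency alone therefore permits extensive redistribution. Under the three axioms, however, at least $j-1$ of the $j$ best workers stay within the $j$ best-staffed divisions, for every $j$.

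**Corollary 5.3.** *Let $r=0$ and $n\ge3$. TTC is the only GSP, efficient, RI mechanism without a leader. No GSP, efficient, RI mechanism satisfies CE.*

*Proof.* If the empty state is a call state, there is a leader. Otherwise the mechanism is TTC, which has none for $n\geq 3$. Choose a division $i$ other than the leader, if there is one, and let $N\setminus\{i\}$ form a top cycle. The cycle is carried out, and $i$ keeps its worker. ∎

The CE-TTC mechanism of Kitahara and Uno, with a fixed initial reassignment, is TTC from a different endowment and is therefore GSP (Bird, 1984). It is also efficient and satisfies CE. By Corollary 5.3 it violates RI for every $n\ge3$. They had left this open for $n\ge4$.

## 6 Applications

### 6.1 Player Drafts

The owner-call rule might appear to be one of many ways to reward a club for listing an attractive player. In our model, Theorem 4.2 shows that there is no other way to continue once a club is guaranteed the first pick, if the draft is to be SP, efficient and RI.

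A league without spare players can obtain exact CE by fixing a single transfer. For $n\ge3$, give club $a$ the player of another club $b$. Run any chain-then-trade mechanism among the other $n-2$ clubs, treating player $a$ as spare, and give $b$ the remaining player.

This satisfies CE and RI: the assignment of $a$ is constant, and the ranking of player $b$ is never used. The assignments of the other clubs determine that of $b$. So the outcome is efficient subject to the fixed transfer, and the last argument of Section 4.4 gives GSP.

### 6.2 Teacher Rotation

Teacher rotation is often intended to equalize staff quality. Corollary 5.2 shows that market-wide efficiency, GSP and RI leave little room for this goal when schools agree on quality.

This gives a further reason to use the assignment partitions of Kitahara and Uno. Under a partition, no school's initial teacher is in the pool from which its group chooses. Serial dictatorship within each group therefore satisfies RI under any fixed priority order, including one that favors the weakest schools. Restricting exchange costs efficiency but restores the ability to redistribute.

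## 7 Conclusion

When every division ranks its own worker last, the group strategy-proof, efficient mechanisms that respect improvement consist of owner-call chains followed by trading cycles. Although individual rationality imposes nothing in this setting, the axioms give each division a strong claim based on its initial worker. The corresponding classifications under individual strategy-proofness and for random mechanisms are left open.

## Appendix A: Proof of Theorem 4.2

We use (S), (R), (E1) and (E2), but not (N).

We argue by induction along the chain $c_0=d,c_1,\dots$. Suppose that at every profile its members up to $c_t$ receive their picks. Fix lists for $c_0,\dots,c_{t-1}$ under which the chain reaches $p=c_t$. Put
$$F=N\setminus\{c_0,\dots,c_t\},\qquad Y=X\setminus\{c_1,\dots,c_t\}.$$
Whatever $p$ and the divisions in $F$ report, they receive workers in $Y$, and $p$ receives its best one. From now on, we read their lists only on $Y$. The four facts remain valid, since raising or lowering a worker in a restricted list can be done in the full list. Note that $d\in Y\setminus F$.

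A **path** is $p=a_0\to a_1\to\cdots\to a_m$, where $a_1,\dots,a_m\in Y$ are distinct and $a_1,\dots,a_{m-1}\in F$. It is **bad** if one of $a_1,\dots,a_{m-1}$ misses its top. We show that no path is ever bad. The case $m=2$ then completes the induction.

**Step 1: No path ending outside $F$ is bad.**

Take a longest counterexample over all profiles. By (E2), some $k\in F$ off the path receives some $a_j$. Raise $k$ to second place in the lists of $a_0,\dots,a_{m-1}$. Its menu still contains $a_j$, but not $a_1$, which goes to $p$. So there is $i\ge1$ with $a_i\notin M_k$ and $a_{i+1}\in M_k$.

Let $k$ report $k:(a_i,a_{i+1})$. It receives $a_{i+1}$, so $a_i$ misses its top. Swapping the list of $a_{i-1}$ lowers $a_i$, which therefore still misses its top. This gives a longer bad path, with $k$ inserted before $a_i$, a contradiction.

Fix $s\in Y\setminus F$. By Step 1, every member of $F$ on a path has $s$ in its menu.

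**Step 2: The form of an extremal bad path.**

Suppose a bad path ends in $F$. The **weight** of $a_i$, for $1\le i\le m$, is the number of workers it ranks above $s$. Call it **clean** if $s$ is second in its list. Call a bad path, together with its profile, **extremal** if $m$ is maximal and, subject to this, total weight is minimal.

Whenever $m$ is maximal, no division $k$ off the path receives a worker $a_j$ with $j\ge1$. Otherwise, let $k$ rank $a_j$ first and raise $k$ to the top of $a_m$'s list. It still receives $a_j$, so we obtain a longer bad path.

On an extremal path, let $a\ne a_m$ miss its top $x$. It would still miss $x$ after moving $s$ to second place. By minimality it is clean, so it receives $s$. Hence only one member other than $a_m$ misses its top.

By (E1) and the observation about outsiders, $x$ goes to the last member $z=a_m$, and $x\ne z$. Division $z$ prefers $x$ to $s$ and would also receive $x$ by reporting $z:(x,s)$. By minimality, its list begins this way.

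Thus an extremal path ends in a top cycle
$$x\to\cdots\to z\to x,$$
entered from $a$. Choose an extremal path whose cycle is longest.

**Step 3: Every member of the cycle is clean.**

Let $y$ be the top of $x$. Suppose $y\in M_a$. Under the report $a:(x,y)$, division $a$ receives $y$, so $x$ misses its top. Swapping $z$'s list lowers $x$ and creates a bad path ending at $s$. This contradicts Step 1.

Hence $y\notin M_a$. Under the report $a:(y,s)$, the path that enters the cycle at $y$ and ends at $x$ is bad. It has the same length and weight, so it is extremal, and $x$ is clean by Step 2. Repeat this argument around the cycle.

**Step 4: The cycle can be lengthened.**

Return to the path chosen in Step 2. Let $b$ precede $a$, and let $v$ precede $z$. Raise $z$ to second place in $b$'s list, and let $z$ report a list beginning with $a,x,s$. By (R), $z$ receives $a$ or $x$.

*Case A: $z$ receives $a$.* Then $b$ misses its top, so $b\ne p$. Let $z$ report $z:(a,s)$, and then let $b$ report $b:(a,s)$. Division $b$ still misses $a$, and the total weight is at most the minimum. So the path is extremal. Its cycle now also contains $a$, a contradiction.

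*Case B: $z$ receives $x$.* Then $a$ misses its top. Lower $a$ as far as possible in $b$'s list. By (R), the path
$$p\to\cdots\to b\to z\to a\to x\to\cdots\to v$$
is bad, and it has maximal length. Compared with the extremal path, the weight of $z$ has risen by one. No other weight has risen: if $b\ne p$, then $a$ has moved below $s$ in its list, and at most $z$ has moved above $s$.

By (E1) and Step 2, worker $x$ goes to some path member $w\notin\{a,x\}$. Division $p$ receives its top, which is not $x$. Division $v$ is clean and receives $z$ or $s$. So $w$ is an interior member that misses its top, and it ranks both its top and $x$ above $s$.

Moving $s$ to second place for $w$ keeps the path bad and reduces its weight by at least one. The path is therefore extremal. Its cycle $z\to a\to x\to\cdots\to v\to z$ is longer than the chosen one, a contradiction. ∎

## Appendix B: Group Strategy-Proofness Cannot Be Replaced by Strategy-Proofness

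Let $r=0$ and $n\ge4$. Fix a priority order beginning with $d$, and two other divisions $u,v$. Call a profile **exceptional** if $u\to v$, $v\to u$, and $d$'s top is $u$ or $v$. At an exceptional profile, let $u$ and $v$ exchange workers and run unrestricted C-SD on the rest. Otherwise run unrestricted C-SD on the whole market.

Every outcome is a serial dictatorship outcome, so the mechanism is efficient. For SP and RI, we check that each division receives its best worker from a set that is independent of its own list and weakly grows when its worker is raised.

- For $d$, the set is $N\setminus\{d,u,v\}$ if $u$ and $v$ rank each other first, and $N\setminus\{d\}$ otherwise. Raising $d$ cannot create the first situation.
- For $u$, the set is $N\setminus\{u\}$ if $d\to v\to u$, and its C-SD menu otherwise. Raising $u$ can end the first situation only by making $d\to u$, when its set is again $N\setminus\{u\}$. The case of $v$ is symmetric.
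- For any other $i$, the set is its menu in the applicable run of C-SD. Raising $i$ cannot make a profile exceptional. If it makes an exceptional profile ordinary, then $i$ is called before any worker outside $\{u,v,i\}$ is taken, so it loses no option.

The mechanism is not GSP. Let $u\to v$, $v\to u$ and $w\to u$ for a fourth division $w$. Division $d$ receives $w$ under both $d:(u,w)$ and $d:(w,u)$, but $w$ receives $u$ only under the second report. This violates non-bossiness.
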